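# The Exact Cost of Fooling a Superlight Client with Under-Collateralized Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the superlight client of Lu, Tang and Wang, relays answer a query about a blockchain, and an arbiter contract rewards or punishes them. We ask how much security the money in the contract buys when a lie may be worth far more. Suppose the contract holds $D$ and each relay gains up to $v$ if the client is fooled. The *cost* of a lying plan is the least expected bribe that keeps the relays on it. We treat one query, a client committed to its output rule, and relays that may correlate their actions but cannot pay each other.

For two relays that know each other's gains, the optimal cost of fooling the client with probability $\delta\le 1/2$ is exactly $\delta D^2/(v+D)$. A protocol with one message per relay achieves this up to a negligible term. No protocol does better if a unanimous false claim of absence is believed and paid in full. For $m$ relays that each gain $v$, we also find the exact optimum for small $\delta$, in terms of the maximum load of balls in bins. A variant handles private gains and Byzantine relays. With two relays, it amplifies the probability of a fault by $O(1+v/D)$, and this order is optimal.

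## 1 Introduction

A superlight client stays out of consensus, so it must ask full nodes what the blockchain contains. Lu, Tang and Wang [1] showed how to do this for any consensus protocol. Relays place deposits in an arbiter contract. The client forwards their signed answers to the contract, which can verify that a transaction exists but not that it is absent.

Consider a merchant who uses two relays, with \$100 in the contract altogether. She asks about a large payment, and each relay would gain \$10,000 if she were misled. If both say that the payment never arrived, the contract sees nothing wrong. A relay that exposes the other can win at most \$100. It is tempting to conclude that the money protects nothing. We ask:

> *Over all protocols that hold a given amount of money, how far from an equilibrium can a successful lie be kept?*

### 1.1 Insufficiencies of existing approaches

**Collateral that covers the gain.** The two-relay theorem of [1] assumes $d_F+p/2>v$, where $d_F$ is a relay's deposit and $p$ is the fee. It shows that an honest equilibrium exists, and makes no claim about other equilibria.

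Indeed, take its payout table with $r=0$, and let both relays deny a true predicate. Each earns $d_F+p/2+v$, while a defector earns at most $3d_F/2+p$. Against a client that follows the protocol, joint lying is therefore an equilibrium once $v\ge(d_F+p)/2$. The later client of Moshrefi et al. [2] also uses stake that exceeds the value, together with an honest watcher.

**Bribery resistance.** Mouallem et al. [3] study $m$ nodes, each risking $D/m$, that should raise an alert. They force a briber to spend $(m-1)D$, which is asymptotically optimal. Their nodes have no interest of their own in the attack. If each node gains $v\ge D$ from its success, joint silence is an equilibrium without any bribe.

**Implementation with small fines.** Abreu and Matsushima [4] cut an outcome into small lotteries and unravel a lie one lottery at a time. Banerjee, Chen and Sun [5] adapt this to hard evidence. With at least three agents, they make every exact Nash equilibrium correct using arbitrarily small transfers.

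That qualitative possibility is thus known. Cryptographic protocols, however, need guarantees for approximate equilibria. Section 2 shows that the direct two-relay version of unraveling admits a lie that is exponentially close to an equilibrium.

### 1.2 Our results

We study one query, with ideal cryptography. Our model differs from [1] in two further ways: the client is committed to its output rule, and the relays may talk and correlate freely. As in the non-cooperative case of [1], they cannot transfer money to each other.

**Contributions.**

- *An exact law for two relays.* Let the gains lie in $[0,v]$ and be known to both relays. In our protocol, fooling the client with probability $\delta$ costs at least $\delta D^2/(v+D)$, minus a negligible term (Theorem 1).
- *A matching attack.* For $\delta\le1/2$, that cost suffices against every two-relay protocol in which a unanimous lie is believed and paid in full (Theorem 3). The protocol may be interactive and randomized.
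- *Any number of relays.* If $m$ relays each gain exactly $v$, we determine the optimal cost $\mu_m\delta$ for all small $\delta$ (Theorems 2 and 3). As $v/D\to0$, the rate $\mu_m$ approaches the $(m-1)D$ of [3]. For fixed $m$ and $v/D\to\infty$, it is asymptotic to $\pi\kappa_m^2D^2/v$. Here $\kappa_m$ is the expected maximum of $m$ independent standard Gaussians.
- *Private gains and Byzantine relays.* A variant handles both, and loses a factor $4+o(1)$ in the rate as $v/D\to\infty$ (Theorem 4). With two relays, it amplifies the probability of a fault by at most $4v/D+2$. Linear amplification is unavoidable in the same class of protocols (Theorem 5).

**Solution in a nutshell.** Each relay answers with a *grade* between "false" and "true". The contract gives all the money to the grade closest to the truth. The client rounds the grades at random, and the more they differ, the more likely it is to discard the answer.

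**Challenges & techniques.** When $v\gg D$, the relays have nearly identical interests, and the client can exploit this. If one relay's step toward the truth widens the disagreement, the other relay's step narrows it. The two effects on the lie cancel to first order, while both steps compete for the money. We choose the discarding rule so that the remainder is a fixed multiple of the probability of being fooled. A maximum principle extends the bound to unequal gains.

For the attack, we start from the unanimous lie and apply the relays' own deviations a random number of times. Iterating deviations is the dual-reduction idea of Myerson [6], which Brooks and Du [7] use in robust mechanism design. Here a geometric number of iterations turns the problem into one about balls in bins, which we solve exactly.

## 2 Warm-up: unraveling alone is fragile

Two relays send grades $x_1,x_2\in\{0,\dots,n\}$ about a false predicate. The client wrongly outputs *True* with probability $\min(x_1,x_2)/n$, and each relay then gains $v$. The lower grade takes $D$, and a tie splits it. This is a traveler's dilemma [8]. For large $n$, undercutting by one step pays, and the lie unravels.

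Long unraveling arguments are known to be sensitive to small perturbations [9, 10]. The following computation quantifies this. A relay's *regret* is the most it can gain in expectation by deviating.

**Proposition 1.** *Let $n\ge v/D$ be even. There are independent strategies that fool the client with probability at least $1/2$ and have total regret at most $De^{-0.88v/D}$.*

*Proof.* Let $\theta\in(0,1)$ solve $1/\theta-\theta=2v/(nD)$. Each relay draws a grade $X$ with $\Pr[X\ge n/2+j]=\theta^j$ for $0\le j\le n/2$. Raising one's grade from $x$ to $x+1$ changes one's utility by

$$\frac vn\Pr[X>x]-\frac D2\big(\Pr[X=x]+\Pr[X=x+1]\big).$$

This is nonnegative for $x<n/2$ and zero for $n/2\le x\le n-2$. For $x=n-1$ it equals $-\frac D2\theta^{n/2+1}$. Among the grades used, only $n$ is suboptimal, so the total regret is $D\theta^{n+1}$. Finally, $\ln(1/\theta)=\operatorname{arsinh}(v/(nD))\ge0.88\,v/(nD)$. ∎

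For our merchant, this regret is below $10^{-36}$ dollars. Theorem 1 raises it to about 49.5 cents, and Theorem 3 shows that this is the limit.

## 3 Preliminaries

**Chain predicates.** As in [1], a true predicate has a short proof that every relay can compute and the contract can check. A false predicate has no valid proof. The client cannot check proofs. We treat proofs and signatures as ideal.

**Notation.** We write $e_i$ for the $i$-th unit vector and $\max h$ for the largest coordinate of $h$. We put $\Delta_i\xi(h)=\xi(h+e_i)-\xi(h)$ and $t^+=\max(t,0)$. For $h\in\mathbb Z^m$, the *winner's share* $\omega_i(h)$ is $1/j$ if $i$ is one of exactly $j$ coordinates attaining $\max h$, and $0$ otherwise. It is nondecreasing in $h_i$, and $\sum_i\omega_i=1$.

**Balls in bins.** Fix $m\ge2$ and $\beta>0$, and let $\tau=m/(m+\beta)$. Choose $j\ge0$ with probability $(1-\tau)\tau^j$, and throw $j$ balls independently and uniformly into $m$ bins. Let $N\in\mathbb N^m$ be the vector of loads, so that $\mathbb EN_i=1/\beta$. Let $M_j$ be the expected maximum load with exactly $j$ balls. Define

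$$S(\beta)=\sum_{j\ge1}\tau^j\Big(\frac{M_j}{j}-\frac1m\Big),\qquad T(\beta)=\mathbb E\max N-\frac1\beta .$$

**Lemma 1.**

*(a) If $\xi$ grows at most linearly, then $\sum_i\mathbb E\,\Delta_i\xi(h+N)=\beta\big(\mathbb E\,\xi(h+N)-\xi(h)\big)$.*

*(b) Let $y_1,\dots,y_m\ge0$ be functions on $\mathbb N^m$ with $\sum_iy_i\le D$ everywhere and $\sum_iy_i(0)=D$. Then $\sum_i\mathbb E\,\Delta_iy_i(N)\le\beta DS(\beta)$. Equality holds for $y_i=D\omega_i$.*

*(c) $S$ and $T$ are continuous and tend to $0$ as $\beta\to\infty$, and $S$ is strictly decreasing. As $\beta\to0$, we have $S(\beta)\sim2T(\beta)\sim\kappa_m\sqrt{\pi/\beta}$. For $m=2$,*

$$S(\beta)=\tfrac12\big(\sqrt{1+4/\beta}-1\big),\qquad T(\beta)=(\beta^2+4\beta)^{-1/2}.$$

The proof is in Appendix A.

**Two rates.** Given $v,D>0$, let $\beta_m$ solve $S(\beta_m)=v/D$, and let $\beta'_m$ be a solution of $T(\beta'_m)=v/D$. Put $\mu_m=v\beta_m$ and $\nu_m=v\beta'_m$. Lemma 1(c) gives

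$$\mu_2=\frac{D^2}{v+D},\qquad \nu_2=\sqrt{4v^2+D^2}-2v\ \ge\ \frac{D^2}{4v+D}.$$

For fixed $m$ and $v/D\to\infty$, it also gives $\mu_m\sim4\nu_m\sim\pi\kappa_m^2D^2/v$. At the other extreme, $\beta S(\beta)\to m-1$ as $\beta\to\infty$, so $\mu_m/D\to m-1$ as $v/D\to0$.

## 4 Problem formulation

### 4.1 System & adversary model

There are $m\ge2$ relays, and all know the truth value of the predicate. The client and the contract follow the protocol. The client outputs *True* or *False*, or abstains. It is *fooled* if it outputs the wrong value.

For each truth value, a protocol gives relay $i$ a finite set $A_i$ of strategies. A strategy may be an interactive randomized program. A profile $a\in\prod_iA_i$ determines the probability $f(a)$ that the client is fooled, and the expected payout $y_i(a)$ to each relay.

A *plot* is a distribution $\rho$ over profiles, for a fixed truth value. A profile is drawn from $\rho$, and each relay is told only its own strategy. Independent mixed strategies are a special case. We allow correlation because parties who can talk can produce it cryptographically [11].

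### 4.2 Economic factors

The *pot* $D$ is the sum of the relays' deposits and the client's fee. Thus $y_i(a)\ge0$ and $\sum_iy_i(a)\le D$. Relay $i$ gains $g_i\in[0,v]$ if the client is fooled, so its utility is

$$u_i(a)=g_if(a)+y_i(a).$$

The protocol may depend on $v$ but not on the $g_i$. In [1], gains are functions of the predicate and the chain, which all relays see. Accordingly, until Section 6.4 the gains are fixed numbers known to all relays.

A protocol is *handicapped* if, for some truth value, there is a profile $a^0$ with

$$f(a^0)=1\qquad\text{and}\qquad\sum_iy_i(a^0)=D.$$

This expresses the limit on the contract identified in [1]. Suppose all relays behave as they would if the relevant transaction were absent. Neither the client nor the contract can tell this from an honest run, and an honest run pays out the pot.

### 4.3 Security goal

The *success probability* of a plot is $P(\rho)=\mathbb E_\rho f(a)$. Its *cost* is the total regret

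$$R(\rho)=\sum_i\ \max_{\sigma_i:A_i\to A_i}\ \mathbb E_\rho\big[u_i(\sigma_i(a_i),a_{-i})-u_i(a)\big].$$

Allowing randomized $\sigma_i$ does not change the maximum. We want every plot with large $P$ to have large $R$. The cost has two readings.

- *Distance from equilibrium.* Every $\epsilon$-Nash or $\epsilon$-correlated equilibrium has cost at most $m\epsilon$.
- *Least bribe,* in the spirit of [12]. Suppose an outsider recommends $\rho$ and promises nonnegative payments, contingent on anything. A deviating relay receives a payment of at least zero, so an obedient relay must receive at least its regret in expectation. Conversely, an outsider who can check obedience need only pay each obedient relay its regret conditional on its recommendation.

## 5 A graded light-client protocol

The protocol $\Pi(n,\phi)$ has an integer resolution $n\ge1$ and a *trust function* $\phi:\mathbb Z^m\to[0,1]$ with $\phi(0)=1$.

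> **Setup and request.** The relays lock their deposits. The client posts the predicate and the fee.
>
> **Response.** Relay $i$ privately sends the client a signed grade $x_i\in\{0,\dots,n\}$, with an optional proof. An honest relay sends $n$ with a proof if the predicate is true, and $0$ otherwise. Only its first response counts. A missing or malformed response counts as grade $0$ without a proof.
>
> **Evaluate.** The client draws $U$ uniformly from $\{1,\dots,n\}$.
> - If all $x_i\ge U$, it outputs *True* with probability $\phi(n-x_1,\dots,n-x_m)$.
> - If all $x_i<U$, it outputs *False* with probability $\phi(x_1,\dots,x_m)$.
> - In every other event it abstains.
>
> **Feedback.** After the response deadline, the client forwards the responses to the contract.
>
> **Payout.** A response has rank $x_i+1$ if it carries a valid proof, and rank $-x_i$ otherwise. The relays of highest rank share $D$ equally.

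It helps to measure grades toward the truth. Put $h_i=x_i$ if the predicate is true, and $h_i=n-x_i$ if it is false. In both cases,

$$f(a)=\alpha(h)\,\phi(h),\qquad\text{where }\ \alpha(h)=1-\frac{\max h}{n}.$$

*Remark on correctness.* If all relays are honest, the client is always right and each relay receives $D/m$. If even one relay is honest, then $\alpha(h)=0$ and the client is never fooled. A lone deviator also cannot increase its share. Hence honesty is an exact equilibrium.

*Remark on efficiency.* A grade has $\lceil\log_2(n+1)\rceil$ bits. We may therefore take $n=2^\lambda$ for a security parameter $\lambda$, which makes the terms $v/n$ below negligible.

## 6 Tuning the trust function for security

All proofs for this section are in Appendix B.

### 6.1 Two relays

Let $q=v/(v+D)$. We use a trust function that depends only on $z=h_1-h_2$:

$$\phi_2(0)=1,\qquad \phi_2(z)=\frac{1+q}{2}\,q^{|z|-1}\quad(z\ne0).$$

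**Theorem 1.** *In $\Pi(n,\phi_2)$, for either truth value and all gains $g_1,g_2\in[0,v]$, every plot satisfies*

$$R(\rho)\ \ge\ \frac{D^2}{v+D}\,P(\rho)-\frac{2v}{n}.$$

**Interpretation.** The game of Section 2 is the same protocol with $\phi\equiv1$. One extra biased coin on the client's side raises the cost of a lie from exponentially small to order $D^2/v$.

### 6.2 Many relays

Take $N$ with parameter $\beta_m$, and define

$$\phi^{\mathrm{eq}}(h)=\frac{D}{\mu_m}\sum_i\mathbb E\,\Delta_i\omega_i(h+N).$$

**Theorem 2.** *The function $\phi^{\mathrm{eq}}$ is a trust function. If all $m$ gains equal $v$, every plot against $\Pi(n,\phi^{\mathrm{eq}})$ satisfies $R(\rho)\ge\mu_mP(\rho)-mv/n$.*

### 6.3 A matching attack

Put $\delta_2=1/2$, and $\delta_m=\beta_m/(m+\beta_m)$ for $m\ge3$.

**Theorem 3.** *Consider any handicapped protocol with $m$ relays and pot $D$, and let all gains equal $v$. For every $0<\delta\le\delta_m$, there is a plot with $P(\rho)\ge\delta$ and $R(\rho)\le\mu_m\delta$.*

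**Interpretation.** Letting $n\to\infty$ shows that the rates in Theorems 1 and 2 are exactly optimal.

For two relays, this settles how much money is needed. Fix $\epsilon>0$ and $0<\delta\le1/2$, and require every plot of cost at most $\epsilon$ to succeed with probability less than $\delta$, for all gains in $[0,v]$. A handicapped protocol with this property exists **if and only if**

$$\frac{D^2}{v+D}>\frac{\epsilon}{\delta}.$$

For fixed $\epsilon$ and $\delta$, the required pot grows as the square root of the value at stake.

Also, $\kappa_m^2\sim2\ln m$. So with equal gains and $v/D\to\infty$, spreading a fixed pot over $m$ relays improves the rate by only a factor $\Theta(\log m)$. As $v/D\to0$, the factor is $m-1$.

### 6.4 Private gains and Byzantine relays

A *faulty plot* is a finitely supported distribution of triples $(B,g,a)$. Here $B$ is a set of Byzantine relays, $g\in[0,v]^m$ lists the gains, and $a$ is a profile. The three may be correlated arbitrarily. A relay outside $B$ learns that it is outside $B$, together with its own $g_i$ and $a_i$.

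Byzantine relays need no incentive, so the cost becomes

$$R(\rho)=\sum_i\max_{\sigma_i}\ \mathbb E\Big[\mathbf 1_{i\notin B}\big(u_i(\sigma_i(g_i,a_i),a_{-i})-u_i(a)\big)\Big].$$

Let $\eta(\rho)=\Pr[B\ne\emptyset]$. The danger is contagion [13]: a rational relay may lie because another might be Byzantine, or might suspect this of the first, and so on.

Take $N$ with parameter $\beta'_m$, and define

$$C(h)=\mathbb E\max(h+N)-\frac1{\beta'_m},\qquad \phi^{\mathrm{rob}}(h)=\frac Dv\big(C(h)-\max h\big).$$

The function $C$ is a perturbed maximum of the kind used in online learning [14].

**Theorem 4.** *The function $\phi^{\mathrm{rob}}$ is a trust function. Every faulty plot against $\Pi(n,\phi^{\mathrm{rob}})$ satisfies*

$$P(\rho)\ \le\ \Big(1+\frac D{\nu_m}\Big)\eta(\rho)+\frac{R(\rho)+mv/n}{\nu_m}.$$

**Theorem 5.** *Consider any handicapped two-relay protocol with pot $D$, and let $K\ge0$ and $0\le\varepsilon\le1$. Suppose that $P(\rho)\le K\eta(\rho)+\varepsilon$ for every faulty plot of cost zero with both gains equal to $v$. Then*

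$$K\ \ge\ \frac{v}{2D+4v\varepsilon}-3 .$$

**Interpretation.** For two relays, Theorem 4 gives $K\le4v/D+2$ with an additive term that vanishes as $n\to\infty$. Theorem 5 shows that $K$ must grow linearly in $v/D$.

The client also rarely abstains.

**Proposition 2.** *For every trust function and every faulty plot, the client of $\Pi(n,\phi)$ fails to output the truth with probability at most $\eta+\frac mD(R+D\eta+mvP)$.*

In particular, fix $m$, let $n=2^\lambda$, and suppose $1\le v/D\le\mathrm{poly}(\lambda)$. If $R/D$ and $\eta$ are negligible, the client of Theorem 4 outputs the truth except with negligible probability.

## 7 Discussions

**The client's commitment.** Off the honest path, the client sometimes accepts an answer although the grades show that the relays deviated. We assume that its software does so. The refundable deposit of [1] can be kept to encourage feedback, but we do not analyze a strategic client.

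**Side payments.** Relays that can make binding transfers act as one party, and our guarantees do not cover them. Theorem 3 shows how little money has to change hands.

**Repeated queries.** The theorems concern one query. Relays that meet repeatedly can threaten each other with future behavior, and we make no claim for that game.

**The attack.** Theorem 3 shows that a correlated plot exists. It does not give an efficient way to find one for an arbitrary protocol.

## 8 Conclusion & future outlook

A small pot cannot make a valuable lie expensive, but it can keep the lie a non-negligible distance from equilibrium. For two relays in our model, the best possible distance is $D^2/(v+D)$ per unit of success probability. The exact rate remains open for three or more relays with unequal gains, for private gains, and for relays that cannot correlate.

## Appendix A. Proof of Lemma 1

**(a)** Condition on whether there is a first ball, and on its bin:

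$$\mathbb E\,\xi(h+N)=(1-\tau)\xi(h)+\frac\tau m\sum_i\mathbb E\,\xi(h+e_i+N).$$

Multiply by $m/\tau=m+\beta$ and rearrange.

**(b)** Let $w(k)=\Pr[N=k]$, with $w=0$ outside $\mathbb N^m$, and write $|k|=\sum_ik_i$. Summation by parts gives

$$\sum_i\mathbb E\,\Delta_iy_i(N)=\sum_{k\in\mathbb N^m}\sum_i\big(w(k-e_i)-w(k)\big)\,y_i(k).$$

The term $k=0$ equals $-w(0)D$. For $k\ne0$, the multinomial formula gives

$$w(k-e_i)=(m+\beta)\frac{k_i}{|k|}\,w(k).$$

So the largest coefficient at $k$ is $\big((m+\beta)\frac{\max k}{|k|}-1\big)w(k)$, which is positive. The term $k$ is at most $D$ times this coefficient, with equality for $y_i=D\omega_i$. Since $(m+\beta)(1-\tau)=\beta$, the total is at most

$$D\Big(\beta\sum_{j\ge1}\tau^j\frac{M_j}{j}-1\Big).$$

This equals $\beta DS(\beta)$, because $\sum_{j\ge1}\tau^j/m=1/\beta$.

**(c)** We have $T(\beta)=(1-\tau)\sum_{j\ge1}\tau^j(M_j-j/m)=-\beta S'(\beta)$. Continuity, the monotonicity of $S$ and the limits at infinity follow from the two power series.

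With exactly $j$ balls, the vector $\big((N_i-j/m)/\sqrt{j/m}\big)_i$ converges in law to $(Z_i-\bar Z)_i$. Here the $Z_i$ are independent standard Gaussians and $\bar Z$ is their average. The second moments are bounded, so the expected maxima converge, and

$$M_j-j/m\sim\kappa_m\sqrt{j/m}.$$

Now use $1-\tau\sim\beta/m$ and $\sum_{j\ge1}\tau^jj^{c-1}\sim\Gamma(c)(1-\tau)^{-c}$, with $c=1/2$ for $S$ and $c=3/2$ for $T$.

For $m=2$, the number $2M_j-j$ is the mean absolute position of a simple random walk after $j$ steps. By de Moivre's formula, it equals $j\binom{2l}{l}4^{-l}$ with $l=\lfloor j/2\rfloor$. Therefore

$$2S(\beta)+1=(1+\tau)\sum_{l\ge0}\binom{2l}{l}\frac{\tau^{2l}}{4^l}=\sqrt{\frac{1+\tau}{1-\tau}}=\sqrt{1+4/\beta}.$$

The formula for $T$ follows from $T=-\beta S'$. ∎

## Appendix B. Proofs for the security theorems

### B.1 Advancing toward the truth

For an integer $s\ge0$, relay $i$ *advances by $s$* if it replaces $h_i$ by $\min(h_i+s,n)$ and, when the predicate is true, attaches a valid proof. Define

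$$G_i(h,s)=g_i\big(\phi(h+se_i)-\phi(h)\big)+D\big(\omega_i(h+se_i)-\omega_i(h)\big).$$

**Lemma 2.** *At any profile $a$ of $\Pi(n,\phi)$, advancing by $s$ raises $u_i$ by at least*

$$\alpha(h)\,G_i(h,s)-\frac{g_is}{n}+\big[D\omega_i(h)-y_i(a)\big].$$

*The bracketed terms sum to zero over $i$.*

*Proof.* Let $h'$ be the new vector of grades.

First, the new fooling probability is at least $\alpha(h)\phi(h+se_i)-s/n$. If $h_i+s\le n$, this follows from $\alpha(h')\ge\alpha(h)-s/n$ and $0\le\phi\le1$. Otherwise $\alpha(h)<s/n$, and the claimed bound is negative.

Second, the new payout is at least $D\omega_i(h')$. For a false predicate this is an equality. For a true predicate, relay $i$ has a valid proof, and any relay without one ranks below it.

If $\alpha(h)>0$, all other grades are below $n$, so $\omega_i(h')=\omega_i(h+se_i)$. In every case $\omega_i(h')\ge\omega_i(h)$. Hence

$$\omega_i(h')\ \ge\ \alpha(h)\,\omega_i(h+se_i)+(1-\alpha(h))\,\omega_i(h).$$

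Combine the two estimates and subtract $u_i(a)=g_i\alpha(h)\phi(h)+y_i(a)$. The brackets sum to zero because the protocol always pays out $D$. ∎

### B.2 Proof of Theorem 1

Write $\phi=\phi_2$ and $\mu=\mu_2=D(1-q)$, and note that $v(1-q)=Dq$. Let $\omega(z)$ be $1$, $\frac12$ or $0$ according as $z$ is positive, zero or negative. Then $\omega_1(h)=\omega(z)$ and $\omega_2(h)=1-\omega(z)$.

**Lemma 3.** *For every integer $z$,*

$$v\big(\phi(z+1)+\phi(z-1)-2\phi(z)\big)+D\big(\omega(z+1)-\omega(z-1)\big)=\mu\,\phi(z).$$

*Proof.* Both sides are even in $z$. For $z=0$, the left side is $v(q-1)+D=\mu$. For $z\ge2$, it is

$$v\,(q+q^{-1}-2)\,\phi(z)=\frac{v(1-q)^2}{q}\,\phi(z)=\mu\,\phi(z).$$

For $z=1$, the second term is $D/2$. Since $v\phi(0)+D/2=v\phi(1)/q$, the same computation applies. ∎

*Proof of Theorem 1.* Fix a plot, and write $P$ and $R$ for its success probability and cost. For $s\in\mathbb Z$, define

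$$\Phi(s)=\mathbb E\big[\alpha(h)\phi(z+s)\big]-\frac{|s|}{n},\qquad \Psi(s)=D\,\mathbb E\big[\alpha(h)\omega(z+s)\big].$$

Then $\Phi(0)=P$, and $\Psi$ is nondecreasing. Consider the deviation in which relay 1 always advances by $s\ge0$, and the one in which relay 2 always advances by $s'\ge0$. Adding the two bounds from Lemma 2 gives

$$R\ \ge\ g_1\big(\Phi(s)-\Phi(0)\big)+g_2\big(\Phi(-s')-\Phi(0)\big)+\Psi(s)-\Psi(-s').\tag{1}$$

Since $\Phi(s)\to-\infty$ as $|s|\to\infty$, it has a maximizer $t\in\mathbb Z$. Put

$$b_+=\Phi(t)-\Phi(t+1)\ge0,\qquad b_-=\Phi(t)-\Phi(t-1)\ge0,\qquad W=\Psi(t+1)-\Psi(t-1).$$

Apply Lemma 3 at $z+t$, multiply by $\alpha(h)$, and take expectations. The second difference of $|s|/n$ is at most $2/n$, and $\Phi(t)\ge P$. Therefore

$$W-vb_+-vb_-\ \ge\ \mu P-\frac{2v}{n}.\tag{2}$$

Now apply (1), using $\Phi(0)\le\Phi(t)$ and the monotonicity of $\Psi$.

- If $t=0$, take $(s,s')=(1,1)$. Then $R\ge W-g_1b_+-g_2b_-$.
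- If $t\ge1$, take $(s,s')=(t+1,0)$. Then $R\ge W-g_1b_+$.
- If $t\le-1$, take $(s,s')=(0,1-t)$. Then $R\ge W-g_2b_-$.

Since $g_1,g_2\le v$, in each case $R$ is at least the left side of (2). ∎

### B.3 Proof of Theorem 2

Write $\phi=\phi^{\mathrm{eq}}$ and $\beta=\beta_m$. Each $\Delta_i\omega_i$ is nonnegative, so $\phi\ge0$. Apply Lemma 1(b) to $y_i(k)=D\omega_i(h+k)$. This gives

$$\mu_m\phi(h)\le\beta DS(\beta)=\mu_m,$$

with equality at $h=0$. So $\phi$ is a trust function.

Apply Lemma 1(a) to $\xi=\sum_i\Delta_i\omega_i$, and multiply by $D/\beta$:

$$v\sum_i\Delta_i\phi(h)=\mu_m\phi(h)-D\sum_i\Delta_i\omega_i(h).$$

When all gains equal $v$, this says that $\sum_iG_i(h,1)=\mu_m\phi(h)$. By Lemma 2, the gains from advancing by one sum to at least $\mu_mf(a)-mv/n$ at every profile. Take expectations over the plot. ∎

### B.4 Proof of Theorem 3

Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be a tuple of stochastic matrices on $A_1,\dots,A_m$. Let $H(\rho,\sigma)$ be the sum over $i$ of relay $i$'s expected gain from applying $\sigma_i$ unilaterally under $\rho$. Then $H$ is affine in $\rho$ and affine in $\sigma$, and $R(\rho)=\max_\sigma H(\rho,\sigma)$.

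**Lemma 4.** *For every $\sigma$, there are plots $\rho^\beta$, depending continuously on $\beta>0$, such that $P(\rho^\beta)\ge\beta/(m+\beta)$ and*

$$H(\rho^\beta,\sigma)\ \le\ \beta DS(\beta)-\beta v\big(1-P(\rho^\beta)\big).$$

*Proof.* For $k\in\mathbb N^m$, let $\rho_k$ be the product distribution obtained by applying $\sigma_i$ exactly $k_i$ times to $a_i^0$, independently for each $i$. Let $\hat f(k)$ and $\hat y_i(k)$ be the expectations of $f$ and $y_i$ under $\rho_k$. Since the protocol is handicapped, $\hat f(0)=1$ and $\sum_i\hat y_i(0)=D$.

Let $\rho^\beta$ be the mixture $\mathbb E\,\rho_N$. It is continuous in $\beta$, and

$$P(\rho^\beta)=\mathbb E\hat f(N)\ge\Pr[N=0]=\frac{\beta}{m+\beta}.$$

One more application of $\sigma_i$ turns $\rho_k$ into $\rho_{k+e_i}$. Hence

$$H(\rho^\beta,\sigma)=v\sum_i\mathbb E\,\Delta_i\hat f(N)+\sum_i\mathbb E\,\Delta_i\hat y_i(N).$$

By Lemma 1(a), the first term equals $\beta v(P(\rho^\beta)-1)$. By Lemma 1(b), the second is at most $\beta DS(\beta)$. ∎

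*Proof of Theorem 3.* Put $P_0=\delta_m$ if $m\ge3$, and $P_0=1/(1+q)>1/2$ if $m=2$. We claim that for every $\sigma$ there is a plot $\rho$ with

$$P(\rho)\ge P_0\qquad\text{and}\qquad H(\rho,\sigma)\le\mu_mP(\rho).\tag{3}$$

At $\beta=\beta_m$ we have $DS(\beta)=v$, so Lemma 4 gives the second inequality. For $m\ge3$ it also gives the first.

It remains to treat $m=2$ with $P(\rho^{\beta_2})<P_0$. Since $P(\rho^\beta)$ is continuous and tends to $1$ as $\beta\to\infty$, some $\beta$ has $P(\rho^\beta)=P_0$. Put $c=(1-q)/(1+q)$. By Lemma 4 and the bound $\sqrt{\beta(\beta+4)}\le\frac12\big(\beta/c+c(\beta+4)\big)$,

$$H(\rho^\beta,\sigma)\le\frac D2\Big(\sqrt{\beta(\beta+4)}-\beta\Big)-\frac{\beta vq}{1+q}\le Dc+\beta\Big(\frac{Dq^2}{1-q^2}-\frac{vq}{1+q}\Big).$$

The last bracket vanishes because $Dq=v(1-q)$. Also $Dc=\mu_2P_0$. This proves (3).

The plots with $P\ge P_0$ form a nonempty polytope. Apply the minimax theorem to $H(\rho,\sigma)-\mu_mP(\rho)$, with $\rho$ in this polytope. It yields a single plot $\rho^*$ with $P(\rho^*)\ge P_0$ and $R(\rho^*)\le\mu_mP(\rho^*)$.

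Finally, play $\rho^*$ with probability $\delta/P(\rho^*)$, and otherwise play a Nash equilibrium of the finite game, which has cost zero. Since $P$ is linear and $R$ is convex, this mixture has $P\ge\delta$ and $R\le\mu_m\delta$. ∎

### B.5 Proof of Theorem 4

Write $\phi=\phi^{\mathrm{rob}}$ and $\beta=\beta'_m$. For every $i$,

$$h_i+N_i\le\max(h+N)\le\max h+\max N.$$

Taking expectations gives $0\le C(h)-\max h\le T(\beta)=v/D$, with equality on the right at $h=0$. So $\phi$ is a trust function.

The function $C$ is convex along each coordinate, and $0\le\Delta_iC\le1$. Lemma 1(a) with $\xi=\max$ gives

$$D\sum_i\Delta_iC(h)=D+\nu_m\phi(h).\tag{4}$$

**Lemma 5.** *For each $g_i\in[0,v]$, there is a random integer $s\ge1$, whose law does not depend on $h$, such that $g_i\,\mathbb Es\le v$ and*

$$\mathbb E\,G_i(h,s)\ \ge\ D\big(\Delta_iC(h)-\omega_i(h)\big)\qquad\text{for all }h\in\{0,\dots,n\}^m.$$

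*Proof.* If $g_i=0$, take $s=n+1$. Then $G_i=D(1-\omega_i(h))$, which suffices.

Otherwise let $\gamma=g_i/v$, and let $s\ge1$ be geometric with mean $1/\gamma$. Put $b=\max h-h_i$. Then

$$G_i(h,s)=\gamma D\big(C(h+se_i)-C(h)\big)-\gamma D(s-b)^++D\omega_i(h+se_i)-D\omega_i(h).$$

By convexity, the first term is at least $\gamma Ds\,\Delta_iC(h)$, which has expectation $D\Delta_iC(h)$. By memorylessness, the second term has expectation $-D\Pr[s>b]$. The third term is nonnegative and equals $D$ whenever $s>b$, so in expectation it covers the second. ∎

*Proof of Theorem 4.* Consider the deviation in which relay $i\notin B$ advances by the amount given in Lemma 5 for its own gain. By Lemma 2, it gains at least

$$\alpha(h)D\big(\Delta_iC(h)-\omega_i(h)\big)+D\omega_i(h)-y_i(a)-\frac vn .$$

If $B=\emptyset$, then by (4) these bounds sum to $\nu_mf(a)-mv/n$. In general each bound is at least $-y_i(a)-v/n$, so their sum over $i\notin B$ is at least $-D-mv/n$. Since $\mathbb E[f\,\mathbf 1_{B=\emptyset}]\ge P-\eta$, we obtain

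$$R\ \ge\ \nu_m(P-\eta)-D\eta-\frac{mv}{n}.$$

Rearranging gives the theorem. ∎

### B.6 Proof of Theorem 5

Put $D'=D+2v\varepsilon$ and $K'=K+\varepsilon$. We may assume $v>D'$, since otherwise the claimed bound is negative.

A faulty plot has cost zero exactly when it satisfies finitely many homogeneous linear inequalities. There is one for each relay $i$, recommended strategy $a_i$ and alternative $a_i'$. The hypothesis says that a further linear inequality holds on the resulting cone. By Farkas' lemma, there are multipliers $Q_i(a_i,a_i')\ge0$ such that, for all $B$ and $a$,

$$\sum_{i\notin B}L_iu_i(a)\ \ge\ f(a)-\varepsilon-K\,\mathbf 1_{B\ne\emptyset},\tag{5}$$

where

$$L_iu(a)=\sum_{a_i'}Q_i(a_i,a_i')\big(u(a_i',a_{-i})-u(a)\big).$$

Taking $B=\{1,2\}$ and $a=a^0$ shows that $K'\ge1$.

Run two independent continuous-time Markov chains with jump rates $Q_1$ and $Q_2$, started at $a^0_1$ and $a^0_2$. Stop the first at time $s$ and the second at time $t$. Let $U_i(s,t)$ and $F(s,t)$ be the resulting expectations of $u_i$ and $f$. These functions are smooth and bounded, with bounded derivatives. From (5),

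$$\partial_sU_1+\partial_tU_2\ge F-\varepsilon,\qquad \partial_sU_1\ge-K',\qquad\partial_tU_2\ge-K'.$$

Multiply the first inequality by $e^{-(s+t)/(2v)}$, whose integral over the positive quadrant is $4v^2$, and integrate by parts. Since $U_1+U_2\le2vF+D$, the terms containing $F$ cancel. What remains is

$$\int_0^\infty e^{-s/(2v)}\big(U_1(0,s)+U_2(s,0)\big)\,ds\ \le\ 2vD+4v^2\varepsilon=2vD'.\tag{6}$$

On the other hand, $U_1(0,0)\ge v$, so $U_1(s,0)\ge v-K's$. Hence

$$U_2(s,0)\ \ge\ vF(s,0)\ \ge\ \big(U_1(s,0)-D\big)^+\ \ge\ (v-D'-K's)^+ .$$

The same bound holds for $U_1(0,s)$. Put $s_0=(v-D')/K'\le v/K'$. By (6) and $e^{-x}\ge1-x$,

$$vD'\ \ge\ \int_0^{s_0}\Big(1-\frac{s}{2v}\Big)K'(s_0-s)\,ds=\frac{(v-D')^2}{2K'}\Big(1-\frac{s_0}{6v}\Big)\ \ge\ \frac{(v-D')^2}{2(K'+1)}.$$

The last step uses $s_0/(6v)\le1/(6K')\le1/(K'+1)$. Thus $K'+1\ge v/(2D')-1$. Since $\varepsilon\le1$, we get $K\ge v/(2D')-3$. ∎

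### B.7 Proof of Proposition 2

Consider the deviation in which a non-Byzantine relay advances by $n$. It forfeits at most $vf(a)$ of its gain from fooling the client.

Suppose $B=\emptyset$ and exactly $j$ relays have $h_i=n$. Add up the payouts that the relays receive from their separate deviations.

- If $j=0$, the sum is $mD\ge D+D/m$.
- If $1\le j<m$, it is at least $D+D\frac{m-j}{j+1}\ge D+D/m$.
- If $j=m$, it is at least $D$, and the client outputs the truth.

If $B\ne\emptyset$, the deviations lower the payouts by at most $D$ in total. Therefore

$$R\ \ge\ \frac Dm\Pr[B=\emptyset,\ j<m]-D\eta-mvP.$$

The client can fail only if $B\ne\emptyset$ or $j<m$, which gives the bound. ∎

## Appendix C. Other pertinent work

**Robustness to rare types.** Kajii and Morris [13] introduced the study of equilibria that survive a small probability of arbitrary preferences. Pei and Strulovici [15] design mechanisms that are robust in this sense, including when information is costly. Their main results provide one good equilibrium. Theorems 4 and 5 concern all equilibria under a fixed budget. They use two features absent from that model: learning the truth is free, and one of its values can be proved.

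**Elicitation with outside interests.** Wuthrich, York and Parkes [16] give budgets that suffice for truthful belief reports when the reporters, or a briber, care about the resulting decision. We fix the budget and determine how far the best protocol can keep a lie from equilibrium.
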